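\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{When Does Global Training Personalize? A Pairwise-Overlap Dichotomy for Cross-Entropy under Label Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common recipe for personalized federated learning trains one large model on the global loss, possibly with a frozen classifier, and then adapts only the classifier to each client. Guarantees for this recipe typically assume a shared ground-truth representation. We analyze it without that assumption, for the population cross-entropy under label skew, with arbitrary class-conditional distributions and any model family that is closed under composition. The benchmark gives each client an arbitrary personal model of unit size. Let $F_n$ be the least global loss at size $n$, and let $\gamma$ be the least overlap of two classes across the $U$ clients. We prove that a size-$n$ model with global loss $f$, after a client-specific shift of its bias, exceeds the benchmark's average loss by at most $f-\gamma F_U-(1-\gamma)F_{n+U}$, and that this bound is sharp. For a fixed network we obtain a dichotomy. If every two classes occur together at some client, global minimizers come within $\epsilon$ of the benchmark at all but $O(\log(1/\epsilon))$ sizes. If one pair never does and another does, $\Theta(1/\epsilon)$ sizes can fail. A second bound does not depend on $U$. For $C$ balanced classes and $\mathrm{Dir}(\alpha)$ client priors with $6\epsilon\le\alpha\le1$, at most $O(\alpha^{-2}\log^4(C/\epsilon))$ sizes fail, and the factor $\alpha^{-2}$ is necessary when $C\ge64/\alpha$ and $\epsilon\le\alpha/C^2$. The lower bounds are worst-case over data and model families. The suboptimality of the trained model enters the upper bounds explicitly, and we do not bound it.
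\end{abstract}

\section{Introduction}
\noindent
A wireless device can usually store and train only a small model. Federated learning (FL) \cite{mcmahan} lets many devices learn jointly, and split learning \cite{vepakomma} moves most of the layers to a server. Together they give a device access to a model much larger than its own.

The large model is, however, trained for the network as a whole. When the clients see the classes in different proportions, it may spend its capacity on distinctions that a given client never has to make. A small personal model has no such problem.

Pervej and Molisch \cite{phsfl} address this tension with personalized hierarchical split FL (PHSFL). Following FedBABU \cite{fedbabu}, they freeze a random classifier, train the remaining layers on the global loss, and fine-tune only the classifier for each client. Their experiments under Dirichlet label skew show large gains from this last step. Their theorem bounds the gradient norm of the global loss, so it does not describe the personalized models. This leaves open the question on which the design rests: \emph{is a large, globally trained model with a personalized classifier as good as the small model that each client could have had for itself?}

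\subsection{State of the Art}
\noindent
Collins \textit{et al.} proved that federated training recovers a common linear representation when one generates the data \cite{fedrep,fedavgft}. Tripuraneni \textit{et al.} treated nonlinear representations under a task-diversity condition \cite{tripuraneni}. Cheng \textit{et al.} compared fine-tuning methods in a linear model \cite{cheng}. Under label skew, it is classical that a shift of the bias turns the exact global posterior into the exact posterior of any client \cite{saerens}. These results need a correctly specified model.

Another line of work combines classifiers that were trained on different classes. Wu \textit{et al.} \cite{wu} and Maystre and Grossglauser \cite{maystre} aggregate partial predictions through the stationary law of a Markov chain, a device also used for regret minimization by Blum and Mansour \cite{blum}. Chernov and Vovk compete with several experts, each judged by its own proper loss \cite{chernov}. Federated combination methods appear in \cite{ahn,diao,breitholtz}, and the requirement that every pair of classes be covered already arises in \cite{ahn}. All of these methods are handed the local models. Global training never sees them.

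The closest work is that of B{\l}asiok \textit{et al.} \cite{blasiok}. They showed that squared-loss minimizers over networks of size $n$ are $\epsilon$-multicalibrated against networks of size $k$ for all but $O(k/\epsilon^2)$ values of $n$, and that this count is tight for juntas. Multicalibration in turn gives predictors that are competitive under many losses \cite{omni}; see \cite{hu} for recent multiclass results. We take from \cite{blasiok} the idea of counting exceptional sizes, the closure assumption, and the use of juntas for lower bounds. Their argument, applied to our question, leaves $O(1/\epsilon)$ exceptional sizes.

\subsection{Research Gaps and Our Contributions}
\noindent
A good shared model may exist without global training selecting it, because the global and personalized losses rank models differently. Indeed, \cite{fedbabu} reports that a better global model can personalize worse. To our knowledge, it was not known which label distributions permit this conflict to persist as the model grows. We answer this for the population cross-entropy under label skew, in model families closed under composition.
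\begin{itemize}
\item Theorem \ref{th1} bounds the personalized loss of \emph{every} model using only global losses and the pairwise class overlap $\gamma$. For a fixed network with $\gamma>0$, it lowers the number of exceptional sizes from $O(1/\epsilon)$ to $O(\log(1/\epsilon))$.
\item Theorem \ref{th2} gives a polylogarithmic count that does not depend on the number of clients. It holds simultaneously for all groups of clients with a given overlap and a given tail bound on their class weights, including clients that took no part in training.
\item Theorem \ref{th3} gives converses, in a model family whose size counts input coordinates. The inequality of Theorem \ref{th1} can be an equality, and one missing pair of classes restores the count $\Theta(1/\epsilon)$.
\end{itemize}
The new mechanism is multiplicative. In \cite{blasiok}, each exceptional size lowers the optimal loss by a fixed amount. We show that, under overlap, it \emph{multiplies} the total gain obtained so far from enlarging the model. That gain is at most $\log C$, so this cannot happen often.

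\section{System Model and Preliminaries}

\subsection{Network Model}
\noindent
There are $U$ clients, attached through edge servers to a central server. Let $p_u>0$ be the product of the edge and global aggregation weights of client $u$, so that $\sum_up_u=1$. As in \cite{phsfl}, the edge server holds the labels of its clients.

There are $C\ge2$ classes with arbitrary class-conditional distributions $P_1,\dots,P_C$. Client $u$ draws a label $y$ from its prior $\pi_u$ and an input from $P_y$. The pooled prior $\bar\pi=\sum_up_u\pi_u$ has positive entries, and $(X,Y)$ always denotes a pooled sample. We describe a prior $\pi$ by its \emph{weights} $w_y=\pi_y/\bar\pi_y$.

A \emph{predictor} maps inputs to probability vectors on the classes. It is \emph{positive} if all its entries are. The loss of a client with weights $w$ and the global loss are
\begin{equation}
\ell_w(h)=\E\big[-w_Y\log h_Y(X)\big],\qquad f(q)=\sum\nolimits_up_u\ell_{w_u}(q)=\E\big[-\log q_Y(X)\big].
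\end{equation}
Logarithms are natural, terms of zero weight are omitted, and all maps are measurable. We usually suppress the input $x$.

Each client has a \emph{personal model} $h_u$ from a class $\cH$ of predictors. It is only a benchmark, and may be the best member of $\cH$ for that client's true distribution. A \emph{group} is a probability law on pairs $(w,h)$ with $h\in\cH$ and $\E\,\ell_w(h)<\infty$. The network is the group that picks $(w_u,h_u)$ with probability $p_u$. One cell, one client, and a stream of future clients are also groups.

\subsection{Preliminaries: Class Overlap}
\noindent
The probability that a sample with label $y$ belongs to client $u$ is $K(u|y)=p_uw_{u,y}$. The \emph{overlap} of the network is
\begin{equation}
\gamma=\min_{y\ne y'}\sum\nolimits_u\min\{K(u|y),K(u|y')\}\in[0,1].
\end{equation}
It is positive exactly when every two classes occur together at some client. For a probability vector $q$, write $(qK)_u=\sum_yq_yK(u|y)=p_u\ip{w_u}{q}$. Since $1-\gamma$ is the Dobrushin coefficient of $K$, the strong data-processing inequality of Cohen \textit{et al.} \cite{cohen} states that, for all probability vectors $q$ and $g$,
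\begin{equation}\label{sdpi}
\KL(qK\,\|\,gK)\le(1-\gamma)\,\KL(q\,\|\,g).
\end{equation}

\section{Global Training and Bias Personalization}

\subsection{Global Model Training}
\noindent
\textbf{Step 1 - Freeze the Classifier}: A matrix $W\in\mathbb{R}^{C\times d}$ of rank $C$ and a bias $b_0$ are fixed. A random matrix with a density has this rank almost surely if $d\ge C$. A body $\phi$ then defines the positive predictor $q=\mathrm{softmax}(W\phi+b_0)$.

\noindent
\textbf{Step 2 - Train the Body}: Let $\cF_n$ be the set of predictors whose body has size $n$, measured in units of one personal model as specified in Assumption \ref{as1}. Training returns some $q\in\cF_n$ with $f(q)<\infty$. Put
\begin{equation}
F_n=\inf_{q'\in\cF_n}f(q'),\qquad \xi=f(q)-F_n .
\end{equation}
The cut layer, the aggregation schedule and the sampling error affect our bounds only through $\xi$.

\subsection{Personalization of the Trained Model}
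\noindent
\textbf{Step 3 - Shift the Bias}: For each client, the edge server chooses a nonzero $a\in[0,\infty)^C$ and adds $\log a_y$ to the $y$th bias, masking the class if $a_y=0$. The resulting predictor, and the \emph{regret} on a group, are
\begin{equation}
q^a_y=\frac{a_yq_y}{\ip{a}{q}},\qquad \Reg(q)=\E\Big[\inf_a\ell_w(q^a)-\ell_w(h)\Big].
\end{equation}
Negative regret means that the shared model beats the personal models on average. Optimizing the whole classifier can only lower the loss further.

We call a size $n\ge1$ \emph{$\epsilon$-bad} if even exact global training can leave regret above $\epsilon$, that is, if
\begin{equation}
R_n=\lim_{\eta\downarrow0}\ \sup\{\Reg(q):q\in\cF_n,\ f(q)\le F_n+\eta\}>\epsilon .
\end{equation}

\begin{Remark}[Communication]
All our upper bounds use an explicit vector $a$ determined by the client's label proportions. The edge server holds the labels, so Step 3 needs no transmission from the client.
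\end{Remark}

\section{Theoretical Analysis}

\subsection{Assumptions}
\noindent
An \emph{operation} is one of $+,-,\times,\div,\exp,\log$, applied to earlier results or real constants. Throughout, $c_0$ is a sufficiently large absolute constant.

\begin{Assumption}[Closure under composition, with budget $s$]\label{as1}
The sets $\cF_0\subseteq\cF_1\subseteq\cdots$ consist of positive predictors, and $\cF_0$ contains the uniform predictor. Let $k\ge1$, $q\in\cF_n$ and $h_1,\dots,h_k\in\cH$. Every positive predictor computed from the outputs of $q,h_1,\dots,h_k$ with at most $ks$ operations belongs to $\cF_{n+k}$.
\end{Assumption}

For example, let personal models be computation graphs with at most $s\ge c_0Cd$ gates, and let $\cF_n$ come from all bodies with at most $4ns$ gates. The gates may include any activation functions. Computing $q$ from its features takes at most $s$ gates, and so does forming the features $W^+(\log q'-b_0)$ of a new predictor $q'$, where $W^+$ is a right inverse of $W$. Thus the assumption holds with the frozen classifier. A rigid layered architecture need not satisfy it.

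The assumption implies that $F_n$ is nonincreasing and $0\le F_n\le\log C$.

\subsection{Regret Analysis}

\begin{Theorem}\label{th1}
Let Assumption \ref{as1} hold with $s\ge c_0C^3$, and let the group be the network. For every $n$ and every $q\in\cF_n$, the choice $a=w_u$ achieves
\begin{equation}\label{main1}
\Reg(q)\le f(q)-\gamma F_U-(1-\gamma)F_{n+U}.
\end{equation}
If $\gamma>0$, the following also hold.
\begin{enumerate}
\item[(a)] For $0<\epsilon<\log C$, at most $U+\frac U\gamma\log\frac{\log C}{\epsilon}$ sizes are $\epsilon$-bad.
\item[(b)] If the sequence $(F_n)$ is convex, then $\Reg(q)\le\xi-\frac\gamma2(F_U-F_n)$ for every $n\ge2U/\gamma$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\begin{Remark}
The right side of \eqref{main1} equals
\[
\xi+(1-\gamma)(F_n-F_{n+U})-\gamma(F_U-F_n).
\]
The first term is the training error. The second is the gain still available from a somewhat larger model. The third credits the clients with a $\gamma$ fraction of the gain already obtained from size. Under diminishing returns, such as a power law, part (b) shows that the shared model strictly beats the personal models once $\xi<\frac\gamma2(F_U-F_n)$.
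\end{Remark}

The next result removes $U$. For $\rho\ge1$, $\theta\in(0,1]$ and $\tau\in[0,1]$, put $a_y=\min\{w_y/\rho,1\}$. Call a group \emph{$(\rho,\theta,\tau)$-overlapping} if
\begin{equation}\label{overlap}
\E\min\{a_y,a_{y'}\}\ge\theta\quad\text{for all }y\ne y',\qquad \E(w_y-\rho)_+\le\tau\quad\text{for all }y .
\end{equation}

\begin{Theorem}\label{th2}
Let Assumption \ref{as1} hold with $s\ge c_0C$. Fix $\theta\in(0,1]$ and $\delta\in(0,1/4]$, and put $\Lambda=\log(C/\delta)$ and $T=\lceil2\Lambda/\theta\rceil$. There is a set of at most $55\,T\Lambda^2$ sizes, containing all $n<T$, with the following property. For every $n$ outside it, every $q\in\cF_n$, and every $(\rho,\theta,\tau)$-overlapping group, the choice $a_y=\min\{w_y/\rho,1\}$ achieves
\begin{equation}\label{main2}
\Reg(q)\le4\rho\,\xi-\frac{\rho}{12\,T\Lambda}\,(F_T-F_n)+3\rho\delta+\tau\log C .
\end{equation}
If $(F_n)$ is convex, \eqref{main2} holds for all $n\ge49\,T\Lambda$.
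\end{Theorem}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\begin{Remark}
The exceptional set has $O(\theta^{-1}\log^3(C/\delta))$ elements and is determined by $C$, $\theta$, $\delta$ and the sequence $(F_n)$. The mean prior of the group need not be $\bar\pi$. One trained model therefore serves every cell and every single client that satisfies \eqref{overlap}, even if the body is far too small to contain all their personal models.
\end{Remark}

\subsection{Converse Results}
\noindent
For a pair of classes $e=\{y,y'\}$, define
\begin{equation}
J_e(w)=w_y\log\frac{w_y+w_{y'}}{w_y}+w_{y'}\log\frac{w_y+w_{y'}}{w_{y'}} .
\end{equation}
This measures what a client gains from telling the two classes apart. It is nondecreasing in both weights and vanishes exactly when one of them does. For a given law of $w$, put $\bar J_e=\E J_e(w)$, $J_{\min}=\min_e\bar J_e$, $J^*=\E\max_eJ_e(w)$ and $\mu=\min_y\bar\pi_y/(C-1)$.

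An \emph{instance} consists of class-conditional distributions, personal models and sets $\cF_n$. The instances below satisfy Assumption \ref{as1} for every $s$.

\begin{Theorem}\label{th3}
In (a) and (b), fix $\bar\pi$ and the law of $w$.
\begin{enumerate}
\item[(a)] For every integer $N\ge1$ with $4NJ_{\min}\le J^*$, there is an instance with $R_n\ge\mu J^*/(6N)$ for $n=1,\dots,N$.
\item[(b)] If the $\bar J_e$ are not all equal, then for all small $\epsilon$ there is an instance with $\Omega(\log(1/\epsilon))$ $\epsilon$-bad sizes.
\item[(c)] For every $\gamma\in(0,1)$ and $n\ge4$, there are a network with overlap $\gamma$ and $U=C=3$, and an instance with $F_U>F_n>F_{n+U}$, such that $R_n=F_n-\gamma F_U-(1-\gamma)F_{n+U}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{app3}.
\end{proof}

\section{Consequences and Discussions}

\subsection{The Dichotomy}
\noindent
Fix $\bar\pi$ and the law of $w$. Let $N(\epsilon)$ be the largest number of $\epsilon$-bad sizes over all instances that satisfy Assumption \ref{as1} with $s\ge c_0C^3$. The constants in the next statement may depend on $\bar\pi$ and on this law.

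\begin{Corollary}\label{cor1}
Suppose that, with positive probability, a client has at least two classes. As $\epsilon\to0$:
\begin{enumerate}
\item[(a)] If some two classes almost surely do not occur together, then $N(\epsilon)=\Theta(1/\epsilon)$.
\item[(b)] Otherwise $N(\epsilon)=O(\log^3(1/\epsilon))$. If moreover the group is the network, then $N(\epsilon)=O(\log(1/\epsilon))$, and this order is exact whenever the $\bar J_e$ are not all equal.
\end{enumerate}
\end{Corollary}
\begin{proof}
See Appendix \ref{app4}.
\end{proof}

In case (a) the failure is due to the training objective. The proof of Theorem \ref{th1} shows that $\cF_U$ contains predictors with arbitrarily small regret on the network, whatever $\gamma$ is. Global training can still reject them up to size of order $1/\epsilon$. It is also not enough for the classes to be linked through chains of clients, since every pair has to meet directly.

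\subsection{Dirichlet Label Skew}
\noindent
We now take the skew model used in \cite{phsfl}. The group is the whole Dirichlet population, so it describes the limit of many clients, or a newly arriving client.

\begin{Corollary}\label{cor2}
Let $\bar\pi$ be uniform, let $\pi\sim\mathrm{Dir}(\alpha,\dots,\alpha)$, and let $0<6\epsilon\le\alpha\le1$ and $L=\log(C/\epsilon)$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as1} with $s\ge c_0C$, there is $T=O(L^2/\alpha^2)$ such that, for all but $O(L^4/\alpha^2)$ sizes $n$, we have $n\ge T$ and every $q\in\cF_n$ satisfies
\[
\Reg(q)\le\epsilon+\frac{24L}{\alpha}\,\xi-\frac{\alpha}{2304L^2}\,(F_T-F_n).
\]
The implied constants are absolute.
\item[(b)] If $C\ge64/\alpha$ and $\epsilon\le\alpha/C^2$, there is an instance in which all sizes $1\le n\le1/(24\alpha^2)$ are $\epsilon$-bad.
\end{enumerate}
\end{Corollary}
\begin{proof}
See Appendix \ref{app4}.
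\end{proof}

\begin{Remark}[Unknown label proportions]
Suppose that a new client has $m$ independent samples, $m_y$ of them in class $y$, and that its personal model is learned from these samples. Part (a) remains valid with no estimation term if the edge server uses the posterior mean $\hat w_y=C(m_y+\alpha)/(m+C\alpha)$ in place of $w_y$. Indeed, given the labels, both predictors are independent of $w$, and $\ell_w$ is linear in $w$. Hence $w$ may be replaced by $\hat w$ in both expected losses. By Jensen's inequality, this preserves \eqref{overlap}.
\end{Remark}

\subsection{Limitations}
\noindent
Our results concern cross-entropy, and we make no claim about accuracy. We do not prove that stochastic gradient descent makes $\xi$ small, and a bound on the gradient norm does not imply it. The upper bounds hold for frozen and trained classifiers alike, so they do not explain the advantage of freezing observed in \cite{phsfl,fedbabu}. We have not optimized the constants or the logarithmic factors in Theorem \ref{th2}.

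\section{Conclusions}
\noindent
We gave personalization guarantees for global training under label skew that need no ground-truth representation. In model families closed under composition, a global minimizer with a personalized bias matches the cross-entropy of arbitrary unit-size personal models, up to $\epsilon$, at all but polylogarithmically many sizes, provided that every two classes occur together at some client. If one pair is missing and another is present, the worst-case number of exceptions is of order $1/\epsilon$. The condition involves only label proportions, which the edge servers of a hierarchical split network can examine before training.

\appendices

\section{Proof of Theorem \ref{th1}}\label{app1}
\noindent
Write $P(q)=\sum_up_u\ell_{w_u}(q^{w_u})=\E\big[-\sum_uK(u|Y)\log q^{w_u}_Y\big]$. Up to a constant, $f(q)-P(q)$ is the cross-entropy of $qK$ as a guess of which client produced the input. We first build a predictor $g$ that matches the personal models. We then show that any advantage of $q$ over $g$ in guessing the client can be amplified by the factor $1/(1-\gamma)$.

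\medskip\noindent
\textbf{Step 1 - A predictor that matches the personal models.} We use the stationary-law device of \cite{wu,maystre,blum}. Fix $\delta\in(0,1/4]$. For each input, let $A$ be the stochastic matrix $A_{yy'}=\sum_uK(u|y)h_{u,y'}$, and let $g$ be the unique solution of
\[
g=(1-\delta)\,gA+(\delta/C)\mathbf 1 .
\]
It is a probability vector with entries at least $\delta/C$. The matrix $I-(1-\delta)A$ is strictly diagonally dominant, so Gaussian elimination needs no pivoting. Thus $g$ is computed with $O(UC^2+C^3)$ operations, and $g\in\cF_U$.

When $w_{u,y}>0$ we have $p_u\ip{w_u}{g}=K(u|y)\,g_y/g^{w_u}_y$. Therefore
\[
g_y\ge(1-\delta)\sum_up_u\ip{w_u}{g}\,h_{u,y}\ge(1-\delta)\,g_y\sum_{u:\,w_{u,y}>0}K(u|y)\frac{h_{u,y}}{g^{w_u}_y}.
\]
Jensen's inequality gives $\sum_uK(u|y)\log(h_{u,y}/g^{w_u}_y)\le-\log(1-\delta)\le2\delta$. Averaging over $(X,Y)$,
\begin{equation}\label{fuse}
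P(g)\le\sum\nolimits_up_u\ell_{w_u}(h_u)+2\delta .
\end{equation}

\noindent
\textbf{Step 2 - Amplification.} Let $\varphi_y=\sum_uK(u|y)\log\big((qK)_u/(gK)_u\big)$. It is bounded above, and bounded below by $\log q_y$ minus a constant, so $\varphi_Y$ is integrable. From $-\log q^w_y=-\log w_y-\log q_y+\log\ip wq$ we get
\begin{equation}\label{chain}
P(q)-P(g)=f(q)-f(g)+\E\,\varphi_Y .
\end{equation}
Suppose $\gamma<1$, and define
\[
q'_y=\frac1Z\,g_y\exp\Big(\frac{\varphi_y}{1-\gamma}\Big),
\]
where $Z$ normalizes. This takes $O(UC)$ further operations, so $q'\in\cF_{n+U}$. Solve for $\log Z$ and average over $y\sim q'$:
\[
\log Z=-\KL(q'\|g)+\frac{\KL(q'K\|gK)-\KL(q'K\|qK)}{1-\gamma}\le0 .
\]
The last inequality follows from \eqref{sdpi}. This is the standard dual form of strong data processing; compare \cite{ahlswede}. Hence $\varphi_y\le(1-\gamma)\log(q'_y/g_y)$, so $\E\varphi_Y\le(1-\gamma)(f(g)-f(q'))$. Substituting in \eqref{chain},
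\[
P(q)-P(g)\le f(q)-\gamma f(g)-(1-\gamma)f(q')\le f(q)-\gamma F_U-(1-\gamma)F_{n+U}.
\]
If $\gamma=1$, then $qK=gK$ and $\varphi=0$, so \eqref{chain} gives the same final bound. Adding \eqref{fuse} and letting $\delta\to0$ proves \eqref{main1}.

\medskip\noindent
\textbf{Step 3 - Counting.} For $n\ge U$ let $G_n=F_U-F_n$. This sequence is nondecreasing and lies in $[0,\log C]$, and \eqref{main1} reads
\begin{equation}\label{growth}
\Reg(q)\le\xi+(1-\gamma)G_{n+U}-G_n .
\end{equation}
An $\epsilon$-bad $n\ge U$ therefore satisfies $(1-\gamma)G_{n+U}>G_n+\epsilon$. Let $n_1<n_2<\cdots$ be such sizes in one residue class modulo $U$. Since $n_{j+1}\ge n_j+U$, induction gives $G_{n_j+U}>\epsilon\,\mathrm e^{\gamma j}$. Hence $j<\gamma^{-1}\log((\log C)/\epsilon)$. Summing over the $U$ classes and adding the sizes below $U$ proves (a).

If $(F_n)$ is convex, then $(G_n)$ is concave with $G_U=0$, so $G_{n+U}\le G_n\,n/(n-U)$ for $n>U$. Then \eqref{growth} gives $\Reg(q)\le\xi-G_n(\gamma n-U)/(n-U)$. The last ratio is at least $\gamma/2$ when $n\ge2U/\gamma$, which proves (b). \qed

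\section{Proof of Theorem \ref{th2}}\label{app2}
\noindent
Note that $\Lambda\ge2$ and $T\ge4$. Fix a $(\rho,\theta,\tau)$-overlapping group and $q\in\cF_n$ with finite loss. For a client $(w,h)$, let $a_y=\min\{w_y/\rho,1\}$ and $\tilde h=(1-\delta)h+(\delta/C)\mathbf1$. Then $\tilde h_y\ge\mathrm e^{-\Lambda}$. With the client drawn independently of $(X,Y)$, define
\[
r=\E\Big[a_Y\log\frac{\tilde h_Y}{q^a_Y}\Big],\qquad D=\E\big[\ip aq\,\KL(q^a\|\tilde h)\big].
\]
Both are finite, since $q^a_y\ge a_yq_y$. The number $r$ is a rescaled regret, and $D$ measures how much the personal models disagree with $q$.

We have $\log h_y\le\log\tilde h_y+2\delta$ and $w_y=\rho a_y+(w_y-\rho)_+$. If $w_y>\rho$, then $a_y=1$, so $q^a_y\ge q_y$ and $\log(\tilde h_y/q^a_y)\le-\log q_y$. Consequently,
\begin{equation}\label{regr}
\Reg(q)\le\E\big[\ell_w(q^a)-\ell_w(h)\big]\le\rho r+\tau f(q)+2\delta .
\end{equation}

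Lemmas \ref{lemA} and \ref{lemB} below give
\begin{align}
\frac r2+\frac D{4\Lambda}&\le f(q)-F_{n+1},\label{A}\\
F_T-f(q)&\le\Lambda\big(f(q)-F_{n+T}\big)+3TD+7T\delta .\label{B}
\end{align}
Informally, suppose that $r\ge0$. If the personal models disagree with $q$, one of them improves $q$. If they agree with it, $T$ of them nearly reproduce $q$, and moving away from this worse copy improves $q$.

For $n\ge T$ let $H_n=F_T-F_n+\delta$. Call $n$ \emph{regular} if $n\ge T$ and
\begin{equation}\label{regular}
H_{n+1}-H_n\le\frac{H_n}{48\,T\Lambda},\qquad H_{n+T}-H_n\le\frac{H_n}{4\Lambda}.
\end{equation}
This definition involves neither $q$ nor the group. Divide \eqref{B} by $12T\Lambda$, add it to \eqref{A}, and put $f(q)=F_n+\xi$. The terms in $D$ cancel, leaving
\[
\frac r2\le\Big(1+\frac1{12T}+\frac1{12T\Lambda}\Big)\xi+(H_{n+1}-H_n)+\frac{H_{n+T}-H_n}{12T}-\frac{F_T-F_n}{12T\Lambda}+\frac{7\delta}{12\Lambda}.
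\]
For regular $n$, the second and third terms sum to at most $H_n/(24T\Lambda)$. Hence
\[
r\le3\xi-\frac{F_T-F_n}{12T\Lambda}+\delta .
\]
Insert this in \eqref{regr} and use $\tau f(q)\le\tau\log C+\rho\xi$. This gives \eqref{main2}.

It remains to count the sizes that are not regular. The sequence $\log H_n$ is nondecreasing, and its total increase is at most $\log((\log C+\delta)/\delta)\le\Lambda$. We use $\log(1+1/t)\ge1/(t+1)$ for $t>0$. A violation of the first condition in \eqref{regular} gives $\log H_{n+1}-\log H_n\ge1/(49T\Lambda)$, so there are at most $49T\Lambda^2$ of them. A violation of the second gives $\log H_{n+T}-\log H_n\ge1/(5\Lambda)$. These differences sum over $n\ge T$ to at most $T\Lambda$, so there are at most $5T\Lambda^2$ such violations. With the $T$ sizes below $T$, the total is at most $55T\Lambda^2$.

Finally, if $(F_n)$ is convex, then $H_{n+k}-H_n\le k(F_T-F_n)/(n-T)$ for $n>T$ and $k\ge1$. Every $n\ge49T\Lambda$ is then regular. \qed

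\medskip
The next two lemmas are elementary tools for \eqref{A} and \eqref{B}. Inequalities like those in the first are standard in density estimation \cite{birge}.

\begin{Lemma}\label{lemS}
Let $p$ and $g$ be probability vectors with $g_y\ge\mathrm e^{-\Lambda}$ for all $y$, where $\Lambda\ge2$. Then $\KL(p\|g)\le4\Lambda\big(1-\sum_y\sqrt{p_yg_y}\big)$. If $p$ is positive, then also $\sum_yp_y\log^2(p_y/g_y)\le2\Lambda\,\KL(p\|g)$.
\end{Lemma}
\begin{proof}
Put $t_y=\sqrt{p_y/g_y}$ and $k(t)=2t^2\log t-t^2+1$, so that $\KL(p\|g)=\sum_yg_yk(t_y)$. The function $2(t-1)^2-k(t)$ vanishes at $1$ and has derivative $4(t-1-t\log t)\le0$. It is therefore nonnegative on $[0,1]$. The function $(2+2\log t)(t-1)^2-k(t)$ vanishes at $1$ and has derivative $2(t-1)^2/t+4(t-1-\log t)\ge0$. It is therefore nonnegative on $[1,\infty)$. Since $2\log t_y\le\Lambda$, we get $k(t_y)\le2\Lambda(t_y-1)^2$. The first claim follows from $\sum_yg_y(t_y-1)^2=2(1-\sum_y\sqrt{p_yg_y})$.

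Next put $z_y=\log(p_y/g_y)\le\Lambda$, so that $\KL(p\|g)=\sum_yp_y(\mathrm e^{-z_y}-1+z_y)$. For $z\le0$ we have $\mathrm e^{-z}-1+z\ge z^2/2$. For $z\ge0$ we have $\mathrm e^{-z}-1+z\ge z^2/(2+z)$, because $(2+z)\mathrm e^{-z}-2+z$ vanishes at $0$ and has derivative $1-(1+z)\mathrm e^{-z}\ge0$. In both cases $z_y^2\le2\Lambda(\mathrm e^{-z_y}-1+z_y)$.
\end{proof}

For a client drawn from the group and a fixed input, define a map on probability vectors by
\[
S(p)_y=(1-\delta)\big[(1-a_y)p_y+\ip ap\,\tilde h_y\big]+\delta/C .
\]

\begin{Lemma}\label{lemC}
For fixed positive probability vectors $p$ and $p'$,
\[
\log S(p)_y\ge\log p_y+a_y\log\frac{\tilde h_y}{p^a_y}-2\delta,\qquad \E\|S(p)-S(p')\|_1\le(1-\theta)\|p-p'\|_1 .
\]
\end{Lemma}
\begin{proof}
If $a_y>0$, the bracket in $S(p)_y$ equals $p_y(1-a_y+a_y\tilde h_y/p^a_y)$, and the first claim follows from concavity of the logarithm. If $a_y=0$, the bracket is at least $p_y$.

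For the second claim, assume $p\ne p'$. Write $p-p'=v^+-v^-$, where $v^\pm\ge0$ have disjoint supports and a common mass $m$. Then
\[
\|S(p)-S(p')\|_1\le\sum\nolimits_y(1-a_y)(v^+_y+v^-_y)+\big|\ip a{v^+}-\ip a{v^-}\big|=2m-2\min\{\ip a{v^+},\ip a{v^-}\}.
\]
Both inner products are at least $m^{-1}\sum_{y\ne y'}v^+_yv^-_{y'}\min\{a_y,a_{y'}\}$. By \eqref{overlap}, this quantity has mean at least $\theta m$.
\end{proof}

\begin{Lemma}\label{lemA}
Inequality \eqref{A} holds, even without the first condition in \eqref{overlap}.
\end{Lemma}
\begin{proof}
For one client, let $\hat q_y=Z^{-1}q_y(\tilde h_y/q^a_y)^{a_y/2}$, where $Z$ normalizes and the power is $1$ if $a_y=0$. This takes $O(C)$ operations, so $\hat q\in\cF_{n+1}$. Since $t^{a_y}\le1-a_y+a_yt$ for $t\ge0$, Lemma \ref{lemS} gives
\[
Z\le1-\ip aq\Big(1-\sum\nolimits_y\sqrt{q^a_y\tilde h_y}\Big)\le1-\frac{\ip aq\,\KL(q^a\|\tilde h)}{4\Lambda}.
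\]
Now average $\log(\hat q_Y/q_Y)$ over the client and $(X,Y)$, and use $-\log Z\ge1-Z$. We get $f(q)-\E f(\hat q)\ge r/2+D/(4\Lambda)$. Finally, $f(\hat q)\ge F_{n+1}$ for every client.
\end{proof}

\begin{Lemma}\label{lemB}
Inequality \eqref{B} holds.
\end{Lemma}
\begin{proof}
Draw $T$ independent clients, with maps $S_1,\dots,S_T$. Let $p_0=q$, let $g_0$ be uniform, and put $p_t=S_t(p_{t-1})$ and $g_t=S_t(g_{t-1})$. Each step takes $O(C)$ operations, so $g_T\in\cF_T$.

First, $p_T$ forgets its starting point. By Lemma \ref{lemC}, $\E\|p_T-g_T\|_1\le2(1-\theta)^T\le2\mathrm e^{-2\Lambda}$ for every input. Each coordinate of $p_T-g_T$ is at most half of its $\ell_1$ norm in absolute value, and both vectors have entries at least $\mathrm e^{-\Lambda}$. Hence
\begin{equation}\label{forget}
\E f(p_T)\ge\E f(g_T)-\mathrm e^{-\Lambda}\ge F_T-\delta .
\end{equation}

Second, $p_T$ stays close to $q$ if $D$ is small. Average the first inequality of Lemma \ref{lemC} over $y\sim q$. With $(a,\tilde h)$ belonging to the $t$th client, this gives
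\[
\KL(q\|p_t)-\KL(q\|p_{t-1})\le\ip aq\big[\KL(q^a\|\tilde h)-\KL(q^a\|p_{t-1}^a)\big]+2\delta .
\]
Drop the subtracted divergence, sum over $t$ and take expectations:
\begin{equation}\label{close}
\E\,\KL(q\|p_T)\le T(D+2\delta).
\end{equation}

Third, we extrapolate from $p_T$ through $q$. Let $z_y=\log(q_y/p_{T,y})\le\Lambda$ and $\check q_y=Z^{-1}q_y\,\mathrm e^{z_y/\Lambda}$, where $Z$ normalizes. Then $\check q\in\cF_{n+T}$. Using $\mathrm e^t\le1+t+t^2$ for $t\le1$, and then Lemma \ref{lemS},
\[
\log Z\le Z-1\le\frac{\KL(q\|p_T)}\Lambda+\frac{\sum_yq_yz_y^2}{\Lambda^2}\le\frac{3\,\KL(q\|p_T)}{\Lambda}.
\]
Since $\E z_Y=\E f(p_T)-f(q)$, the bounds \eqref{forget} and \eqref{close} give
\[
F_{n+T}\le\E f(\check q)=f(q)-\frac{\E z_Y}{\Lambda}+\E\log Z\le f(q)-\frac{F_T-\delta-f(q)}\Lambda+\frac{3T(D+2\delta)}\Lambda .
\]
Multiplying by $\Lambda$ and rearranging proves \eqref{B}.
\end{proof}

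\section{Proof of Theorem \ref{th3}}\label{app3}
\noindent
\textbf{The instances.} An input consists of a \emph{context} and finitely many binary \emph{sensors}. For each pair $e$ and each $y\in e$, with pooled probability $\mu$ the label is $y$ and the context is $(e,t)$, where $t$ is uniform on $[0,1]$. With the remaining probability $\bar\pi_y-(C-1)\mu\ge0$ of class $y$, the context is $y$ itself.

The sensors are partitioned into \emph{blocks}, and each block \emph{covers} a set of contexts $(e,t)$. Given the context and the label, the blocks are independent. A block that does not cover the context is uniformly random. A block that covers it is uniform subject to its parity indicating which class of $e$ is the label. This defines $P_1,\dots,P_C$.

Let $\cF_n$ consist of the positive predictors that depend only on the context and on a fixed set of at most $n$ sensors. Let $\cH$ consist of all predictors that depend only on the context and one sensor. Assumption \ref{as1} holds for every $s$.

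Consider a set of sensors, and let $m_e$ be the length of the set of $t$ for which $(e,t)$ is covered by a block contained in it. On these contexts the sensors determine the label. On the other contexts $(e,t)$ they are independent of the label, because a proper subset of a block is uniform. The least loss $\ell_w$ of a predictor that uses these sensors is therefore
\begin{equation}\label{cover}
\mu\sum\nolimits_e(1-m_e)\,J_e(w).
\end{equation}
Positive predictors approach this value. For the global loss, $w=\mathbf1$ and $J_e=2\log2$ for every $e$. There are finitely many sets of sensors, so every $q\in\cF_n$ with $f(q)$ close enough to $F_n$ uses a set that maximizes $\sum_em_e$. The predictor $q^a$ uses the same set, so \eqref{cover} is a lower bound on its loss. Each personal model below attains \eqref{cover} for its sensor.

\medskip\noindent
\textbf{Part (a).} Let $t_0=1/(2N+1)$. Give every pair a one-sensor block that covers $[0,t_0]$ in that pair. Give a pair attaining $J_{\min}$ another $N$ one-sensor blocks, covering disjoint intervals of length $2t_0$ in $(t_0,1]$. For $n\le N$, the maximizing sets consist of $n$ of these longer blocks. Each client's personal model uses the short block of a pair that maximizes $J_e(w)$. By \eqref{cover},
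\[
R_n\ge\mu t_0\,(J^*-2nJ_{\min})\ge\mu t_0J^*/2\ge\mu J^*/(6N).
\]

\noindent
\textbf{Part (b).} Choose pairs $e,e'$ and $\kappa>1$ with $\bar J_e>\kappa\bar J_{e'}$. Let $b=2\kappa/(\kappa-1)$ and $t_j=b^{\,j-N}/\kappa$ for $0\le j\le N$. Block $0$ has one sensor and covers all of $e$, and every personal model uses it. For $1\le j\le N$, block $j$ has $3^j$ sensors and covers $(t_j,1]$ in $e$ and $[0,\kappa t_j]$ in $e'$.

With $3^j$ sensors, a predictor can use block $j$ alone, which covers length $1+(\kappa-1)t_j$. Otherwise its complete blocks are among $0,\dots,j-1$, and they cover at most $1+\kappa t_{j-1}=1+(\kappa-1)t_j/2$. The maximizing set is thus block $j$, and
\[
R_{3^j}\ge\mu t_j\,(\bar J_e-\kappa\bar J_{e'}).
\]
All $N$ of these bounds exceed $\epsilon$ for some $N=\Omega(\log(1/\epsilon))$.

\medskip\noindent
\textbf{Part (c).} Let $\bar\pi$ be uniform on three classes. Take clients with weights $(1,1,1)$, $(\frac32,\frac32,0)$ and $(0,0,3)$, and with $p_u$ equal to $\gamma$, $\frac23(1-\gamma)$ and $\frac13(1-\gamma)$. The overlap is $\gamma$, and $\bar J_{\{1,2\}}=2\log2$ and $\bar J_{\{1,3\}}=2\gamma\log2$. A one-sensor block, used by all personal models, covers half of the pair $\{1,2\}$. A block of $n$ sensors covers all of $\{1,3\}$.

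With $V=2\mu\log2$, we have $F_3=F_0-V/2$, $F_n=F_0-V$ and $F_{n+3}=F_0-3V/2$. By \eqref{cover},
\[
R_n\ge V/2-\gamma V=F_n-\gamma F_3-(1-\gamma)F_{n+3}.
\]
Theorem \ref{th1} gives the reverse inequality. \qed

\section{Proofs of the Corollaries}\label{app4}

\begin{proof}[Proof of Corollary \ref{cor1}]
Take $\rho=1/\min_y\bar\pi_y$, so that $w_y\le\rho$ and $\tau=0$. Letting $\delta\to0$ in \eqref{regr} and Lemma \ref{lemA} gives $R_n\le2\rho(F_n-F_{n+1})$ for every group. Hence $N(\epsilon)\le2\rho(\log C)/\epsilon$, which is the additive count in the style of \cite{blasiok}. In case (a) we have $J_{\min}=0<J^*$, and Theorem \ref{th3}(a) applies with any $N<\mu J^*/(6\epsilon)$.

In case (b), \eqref{overlap} holds for some $\theta>0$. Theorem \ref{th2} with $\delta=\epsilon/(3\rho)$ gives the first claim. The claims for the network follow from Theorems \ref{th1}(a) and \ref{th3}(b).
\end{proof}

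\begin{proof}[Proof of Corollary \ref{cor2}]
Here $w=C\pi$. Write $\pi_y=\zeta_y/\sum_{y'}\zeta_{y'}$ with independent $\zeta_y\sim\mathrm{Gamma}(\alpha,1)$. The sum is independent of $\pi$ and has mean $C\alpha$, so $w_y=\E[\zeta_y/\alpha\mid\pi]$. Also, $\beta=w_1/(w_1+w_2)$ has law $\mathrm{Beta}(\alpha,\alpha)$ and is independent of $w_1+w_2$, whose mean is $2$.

(a) We have
\[
\E\min\{w_1,w_2\}=2\,\E\min\{\beta,1-\beta\}\ge2\,\E[\beta(1-\beta)]=\frac\alpha{2\alpha+1}\ge\frac\alpha3 .
\]
Let $\zeta'\sim\mathrm{Gamma}(\alpha+1,1)$. Jensen's inequality and the Chernoff bound give
\[
\E(w_1-\rho)_+\le\E(\zeta_1/\alpha-\rho)_+\le\Pr(\zeta'>\alpha\rho)\le2^{\alpha+1}\mathrm e^{-\alpha\rho/2}.
\]
Take $\rho=6L/\alpha$ and $\tau=4\mathrm e^{-3L}$. Since $L\ge\log12$ and $\mathrm e^{-L}=\epsilon/C$, we have $\tau\le\alpha/12$ and $\tau\log C\le\epsilon/2$. Moreover, $\rho\min\{a_1,a_2\}\ge\min\{w_1,w_2\}-(w_1-\rho)_+$. Thus \eqref{overlap} holds with $\theta=\alpha/(4\rho)=\alpha^2/(24L)$.

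Take $\delta=\epsilon/(6\rho)$. Then $\Lambda=L+\log(36L/\alpha)\le4L$ and $T\le3\Lambda/\theta\le288L^2/\alpha^2$. Also $3\rho\delta=\epsilon/2$ and $\rho/(12T\Lambda)\ge\alpha/(144\Lambda^2)\ge\alpha/(2304L^2)$. Theorem \ref{th2} now gives the claim.

(b) With $\psi$ the digamma function, every pair has
\[
\bar J_e=4\,\E[-\beta\log\beta]=2\big(\psi(2\alpha+1)-\psi(\alpha+1)\big)\le2\alpha\,\psi'(1)\le4\alpha .
\]
For $t\ge1$, the density of $\zeta_y$ is $t^{\alpha-1}\mathrm e^{-t}/\Gamma(\alpha)\ge\alpha\,\mathrm e^{-2t}$, so $\Pr(\zeta_y>1)\ge\alpha/16$. The number of classes with $\zeta_y>1$ is thus binomial with mean $m\ge4$. By Chebyshev's inequality, it is below $2$ with probability at most $m/(m-1)^2<1/2$. The second largest $\zeta_y$ therefore has mean at least $1/2$, and the second largest weight has mean at least $1/(2\alpha)$.

Since $J_{\{y,y'\}}(w)\ge2\log2\cdot\min\{w_y,w_{y'}\}$, we get $J^*\ge(\log2)/\alpha\ge2/(3\alpha)$. Let $N=\lfloor1/(24\alpha^2)\rfloor$, and assume $N\ge1$, as otherwise there is nothing to prove. Then $4NJ_{\min}\le J^*$ and $\mu\ge1/C^2$. Theorem \ref{th3}(a) gives $R_n\ge8\alpha/(3C^2)>\epsilon$ for $n=1,\dots,N$.
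\end{proof}

\end{document}
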